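# The Cost of Seeing Feedback: Tight Regret Bounds for Reward-Weighted Fine-Tuning of Generative Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential reward-weighted fine-tuning (Exp-RSFT) has guarantees for recommenders whose state is the list of items shown so far. We determine what remains of them when the model also reads the user's feedback within a session. We assume unlimited data, an unrestricted policy class, and feedback that affects neither the mean rewards nor the logging policy.

Let an optimal trajectory have logging probability at least $e^{-L}$, and let the total remaining reward noise be $\sigma$-sub-Gaussian from every history. With feedback hidden, Exp-RSFT attains regret $\sigma\sqrt{2L}$. With feedback visible and horizon at least $L/(2\log L)$, we construct one instance on which every positive weight function has regret $(1-o(1))\,\sigma L/\sqrt{2\log L}$ as $L\to\infty$. Exp-RSFT at a suitable temperature matches this bound on all instances. We also find the sharp constant for every shorter horizon, and the worst-case regret of every temperature up to an absolute factor. If the noise condition holds only for whole sessions and mean rewards lie in $[0,R_{\max}]$, the best worst-case regret over unbounded horizons is of order $\min\{R_{\max},\,\sigma L\sqrt{\log(e+R_{\max}/(\sigma L))}\}$.

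## 1 Introduction

A generative recommender builds a session one item at a time. A simple way to post-train it is to weight each logged session by $\exp(\hat R/\lambda)$, where $\hat R$ is the observed reward. Chidambaram et al. (2026) call this method Exp-RSFT and bound its regret by a coverage cost plus a noise cost. The coverage cost is $\lambda L$, where $L$ is the log inverse probability of an optimal trajectory. Their noise assumption concerns only the session total, so per-step feedback may be arbitrarily dependent.

Their state records the recommended items alone. Sequence models such as HSTU (Zhai et al. 2024) can also take the user's responses as input. We ask how far the guarantees extend to such models, in a setting where the responses are useless for maximizing expected reward. Two difficulties arise:

- **Repeated gambles.** Reward weighting favors items with a chance of a lucky outcome. A model that sees a gamble fail can pay for another. Its losses accumulate even though the total noise stays small.
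- **No trajectory-level tilt.** Training changes the law of the items but not the law of the feedback. The deployed process is no longer an exponential tilt of the logged one, so the usual variational argument does not apply.

We prove matching upper and lower bounds for the population version of the method, with a logger that ignores within-session feedback.

- **The cost of each temperature.** Suppose the noise is sub-Gaussian from every history. For long sessions, the worst-case regret of Exp-RSFT is of order $\lambda L+\lambda e^{\sigma^2/2\lambda^2}$. At the temperature suited to hidden feedback, this is exponential in $L$.
- **A lower bound for every weight function.** Under the same assumption, one instance defeats all positive weight functions, including those tuned to it. Exp-RSFT matches the bound to a factor $1+o(1)$ as $L\to\infty$, uniformly in the horizon.
- **Session-level noise.** If only the session total is sub-Gaussian, a dependence on the reward range is unavoidable over unbounded horizons. We determine it up to constants.

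| Feedback | Noise is sub-Gaussian | Best worst-case regret (long sessions, large $L$) |
|---|---|---|
| Hidden | for the session | $(1+o(1))\,\sigma\sqrt{2L}$ |
| Visible | from every history | $(1+o(1))\,\sigma L/\sqrt{2\log L}$ |
| Visible | for the session, with means in $[0,R_{\max}]$ | $\Theta\big(\min\{R_{\max},\sigma L\sqrt{\log(e+R_{\max}/(\sigma L))}\}\big)$ |

The first row is a standard benchmark. The other two are our contribution.

## 2 Related Literature

**Reward weighting.** Weighted likelihood methods include those of Peters and Schaal (2007) and Wang et al. (2018). Chidambaram et al. (2026) analyze the tilt formed from one noisy reward per trajectory. With probability $1-\delta$, its regret is at most $\lambda L+2\sigma\sqrt{2\log(2|\mathcal T|/\delta)}$, where $\mathcal T$ is the set of trajectories. Štrupl et al. (2022) show that exponentiating random rewards can change the preferred action. Russo (2026) analyzes success conditioning and the misalignment caused by thresholding returns.

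**Imitating luck.** It is well known that conditioning on good outcomes is optimistic under random transitions (Levine 2018; Paster et al. 2022). The closest quantitative work is by Brandfonbrener et al. (2022). For return conditioning, they bound the gap to the target return by $\epsilon(1/\alpha+2)T^2$, where $\alpha$ is return coverage and each step is deterministic except with probability $\epsilon$. They also give a one-step example that defeats every conditioning function. Each rung of our construction uses that device, and the new point is that many rungs can share one noise budget. Štrupl et al. (2025) prove stability near deterministic dynamics, and Liu (2026) studies the sample cost of the exact control-as-inference posterior. To our knowledge, tight bounds in terms of total noise and log coverage were not known.

**Techniques.** Our construction resembles the procrastination chains of Kleinberg and Oren (2014). Our potential function is in the spirit of the Bellman-function comparison of $A_\infty$ and $L\log L$ constants by Beznosova and Reznikov (2011). The session-level upper bound adapts standard arguments for BMO martingales (Garsia 1973; Kazamaki 1994), which we reproduce.

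## 3 Background

### 3.1 Problem Setting

Fix an initial context. A session has $T$ steps. At step $t$ the policy chooses an item $a_t$, and the user returns feedback $o_t$, whose law may depend on everything so far. Items and feedback take finitely many values. Write $h_t=(a_1,o_1,\dots,a_t,o_t)$ for the *history* and $\tau=(a_1,\dots,a_T)$ for the *trajectory*. The observed reward is

$$\hat R=R^*(\tau)+\xi,\qquad \xi=\sum_{t=1}^T\xi_t,\qquad \mathbb E[\xi_t\mid h_{t-1},a_t]=0,$$

where $\xi_t$ is a function of $h_t$. Purely terminal noise is a special case. Every policy has value $V^\pi=\mathbb E_\pi\hat R=\mathbb E_\pi R^*(\tau)$, so some optimal policy ignores the feedback.

The logger also ignores it: $\pi_\beta$ is a distribution on trajectories, with support $\mathcal T$. We assume that some maximizer $\tau^\star$ of $R^*$ has $\pi_\beta(\tau^\star)\ge p$, where $0<p\le1/3$, and write

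$$L=\log(1/p),\qquad \operatorname{Reg}(\pi)=R^*(\tau^\star)-V^\pi .$$

An *instance* consists of the logger, the feedback laws and the rewards. The range of $R^*$ is unrestricted unless stated otherwise.

### 3.2 Reward-Weighted Policy Optimization with Feedback

For a weight function $w:\mathbb R\to(0,\infty)$, fine-tuning maximizes

$$\mathbb E_{\pi_\beta}\Big[w(\hat R)\sum_{t=1}^T\log\pi(a_t\mid h_{t-1})\Big].$$

The objective separates over histories, and its maximizer is

$$\pi_w(a\mid h)\ \propto\ \pi_\beta(a\mid h)\,\mathbb E_{\pi_\beta}[w(\hat R)\mid h,a]. \tag{1}$$

Exp-RSFT is the case $w(r)=e^{r/\lambda}$, and we call its policy $\pi_\lambda$.

A *history-dependent weighting* uses a separate positive function $w_h$ at each history in (1). This covers reward-to-go weights, arbitrary baselines and per-step temperatures.

## 4 Theoretical Analysis

We first treat each temperature, then optimize over all weight functions, and finally weaken the noise assumption. A variable $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.

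**Assumption 4.1 (Session-Level Noise).** When any fixed $\tau\in\mathcal T$ is played, $\xi$ is $\sigma$-sub-Gaussian.

**Assumption 4.2 (Noise from Every History).** When any fixed $\tau\in\mathcal T$ is played, $\sum_{j>t}\xi_j$ is $\sigma$-sub-Gaussian conditionally on each possible $h_t$, for every $t\ge0$.

The first is the noise condition of Chidambaram et al. The second imposes it with every history viewed as a new initial context. In both, $\sigma$ bounds the total noise over the remaining steps.

As a benchmark, suppose the model sees only the items. The maximizer of the exponential objective is then proportional to $\pi_\beta(\tau)e^{(R^*(\tau)+\psi(\tau))/\lambda}$, where $\psi(\tau)=\lambda\log\mathbb E[e^{\xi/\lambda}\mid\tau]\ge0$. Under Assumption 4.1, the variational identity (A1) gives

$$\operatorname{Reg}\le\lambda L+\max_\tau\psi(\tau)\le\lambda L+\frac{\sigma^2}{2\lambda}. \tag{2}$$

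The right side equals $\sigma\sqrt{2L}$ at $\lambda=\sigma/\sqrt{2L}$.

For visible feedback, define

$$\gamma=\frac{\sigma^2}{2\lambda^2},\qquad \kappa=\begin{cases}e^\gamma,& e^\gamma\le T,\\ T(1+\gamma-\log T),& e^\gamma\ge T.\end{cases}$$

**Theorem 4.3 (Worst-Case Regret at Every Temperature).** *Under Assumption 4.2, for every $\lambda>0$ and every distribution $\tilde\pi$ on $\mathcal T$,*

$$V^{\pi_\lambda}\ge V^{\tilde\pi}-\lambda D_{\rm KL}(\tilde\pi\,\|\,\pi_\beta)-\lambda\kappa .$$

*For all $\sigma,\lambda>0$, $T\ge1$ and $p\le1/3$, the supremum over such instances satisfies*

$$\frac{\lambda(L+\kappa)}{140}\le\sup\operatorname{Reg}(\pi_\lambda)\le\lambda(L+\kappa).$$

The split into coverage and noise costs survives. Since $\kappa\le e^\gamma$, it gives a bound free of the horizon and the catalog size. However, the noise cost for long sessions rises from $\lambda\gamma$ to $\lambda e^\gamma$. At the temperature that optimizes (2), and for $T\ge1/p$, the worst-case regret is of order $\sigma/(p\sqrt L)$.

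One might hope to recover (2) by clipping, thresholding or otherwise redesigning the weights. The next theorem rules this out. Put

$$N=\min\Big\{T,\frac{L}{2\log L}\Big\},\qquad F_T=\sigma\sqrt{2N(L-N\log L)} .$$

**Theorem 4.4 (Sharp Limit for All Weight Functions).** *The following hold as $L\to\infty$, uniformly in $T$ and $\sigma$.*

*(a) There is a three-item instance satisfying Assumption 4.2 on which every weight function has $\operatorname{Reg}(\pi_w)\ge(1-o(1))F_T$.*

*(b) For a temperature depending only on $(\sigma,p,T)$, every instance satisfying Assumption 4.2 has $\operatorname{Reg}(\pi_\lambda)\le(1+o(1))F_T$.*

*(c) There is a two-item instance on which every history-dependent weighting has regret at least $(1-o(1))F_T/\sqrt2$. It has at most $T+1$ trajectories, and its feedback is just the per-step reward. Its remaining noise is $\sigma$-sub-Gaussian from every history, even under adaptive policies.*

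When $T\log L=o(L)$, we have $F_T\sim\sigma\sqrt{2TL}$. Seeing the feedback then costs a factor $\sqrt T$ relative to (2), although the total noise is unchanged. Once $T\ge L/(2\log L)$, the value saturates at $\sigma L/\sqrt{2\log L}$, attained with $\lambda\sim\sigma/\sqrt{2\log L}$. The lower bounds are uniform in $w$, so they also cover hard filters obtained as limits of positive weights.

Finally, we return to the weaker noise assumption.

**Theorem 4.5 (Session-Level Noise Only).** *Consider instances of any horizon that satisfy Assumption 4.1 and have $R^*\in[0,R_{\max}]$. Let*

$$\Psi=\min\Big\{R_{\max},\ \sigma L\sqrt{\log\big(e+R_{\max}/(\sigma L)\big)}\Big\}.$$

*There are absolute constants $c,C>0$ such that:*

*(a) For a temperature depending only on $(\sigma,p,R_{\max})$, every such instance has $\operatorname{Reg}(\pi_\lambda)\le C\Psi$.*

*(b) For every weight function $w$, some such instance has $\operatorname{Reg}(\pi_w)\ge c\Psi$.*

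Thus, under Assumption 4.1, no weight function has a guarantee in terms of $\sigma$ and $p$ alone. When $R_{\max}\le\sigma L$, every weight function can lose a constant fraction of the reward range.

## 5 The Hard Instances

A *ladder* has $n\le T$ rungs, $K\in\{1,2\}$ labels, a noise size $d$ and a probability $q\le1/2$.

**Items.** At each of the first $n$ steps, the policy either stops or continues with a label in $\{1,\dots,K\}$. After a stop, or after step $n$, only the stop item is available. Let $J$ be the number of times it continues.

**Feedback.** The feedback $o_t$ consists of $\xi_t$ and an independent uniform cue $z_{t+1}\in\{1,\dots,K\}$. Set $z_1=1$. A history is *live* if every item so far has matched its cue and every noise increment has been zero. Matching the cue at a live history gives the increments $+d$ and $-d$ with probability $q$ each, and zero otherwise. All other increments are zero. In particular, at most one increment is nonzero.

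**Lemma 5.1 (Ladder Bound).** *Let $R^*=(n-J)d$. Let the logger draw $J=j$ with probability proportional to $b^j$, where $b\ge2$, and use independent uniform labels. Then $\pi_\beta(\tau^\star)\ge b^{-n}/2$, and every weight function satisfies*

$$\operatorname{Reg}(\pi_w)\ge nd\Big(1-\frac{nK}{qb}-2nq\Big).$$

*If $K=1$, this also holds for history-dependent weightings.*

At each rung, the reward obtained by stopping appears far more often in the log as the result of continuing and getting lucky. No function of the reward separates the two cases, so the model continues. It then sees that it was not lucky and faces the same choice one rung lower.

**Example with bounded noise.** Fix $\epsilon>0$ and $\eta\in(0,1)$. Take $K=1$, $n=T$, $d=\epsilon$, $q=\eta/(4T)$ and $b=8T^2/\eta^2$. Every observed session reward is within $\epsilon$ of its mean.

- With feedback hidden, (2) gives regret at most $\epsilon+\lambda L$, which tends to $\epsilon$ as $\lambda\to0$.
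- With feedback visible, every weighting has regret at least $(1-\eta)T\epsilon$, almost the whole range of mean rewards.

For $T=10$ and $\eta=0.1$, the comparison is $\epsilon$ against $9\epsilon$. The coverage is then within a factor of two of that of a uniform logger over 80,000 items.

Since $|\mathcal T|=T+1$ and the noise is $\epsilon$-sub-Gaussian, a noise cost of order $\sigma\sqrt{\log|\mathcal T|}$ cannot extend to visible feedback.

## 6 Conclusions and Limitations

Showing a reward-weighted model useless feedback changes the best worst-case dependence on log coverage from a square root to nearly linear. No weight function repairs this. Exp-RSFT remains asymptotically optimal, but for long sessions it needs a much higher temperature. In our setting, masking within-session feedback restores (2). None of this contradicts Chidambaram et al., whose states contain no within-session feedback.

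Our results have several limitations. First, they concern population maximizers and omit estimation and approximation error. Second, the lower bounds do not cover signed weights or weights built from learned action values. For history-dependent weights, a factor $\sqrt2$ remains open under Assumption 4.2.

Third, the upper bounds need a logger that ignores within-session feedback, and some such restriction is necessary. Suppose the logger takes a sure reward of 1 with probability $p$. Otherwise it observes a coin with heads probability $\sqrt p$, then plays an item worth 1 on heads and an item worth 0 on tails. By (1), every weighting takes the sure reward with probability $O(\sqrt p)$ and has regret $1-O(\sqrt p)$, even without reward noise.

## Appendix A: Proofs

Let $\pi^\circ(\tau)=\pi_\beta(\tau)e^{R^*(\tau)/\lambda}/Z$ be the noiseless tilt. Write $P^\circ$ and $\mathbb E^\circ$ for the law of a full session under it and the corresponding expectation. Expanding the logarithm gives, for every distribution $\mu$ on $\mathcal T$,

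$$\mathbb E_\mu R^*-\lambda D_{\rm KL}(\mu\|\pi_\beta)=\lambda\log Z-\lambda D_{\rm KL}(\mu\|\pi^\circ). \tag{A1}$$

For a history $h$ of length $t$, put

$$G(h)=\mathbb E^\circ\big[e^{\sum_{j>t}\xi_j/\lambda}\mid h\big],$$

and define $G(h,a)$ by also conditioning on $a_{t+1}=a$. The density of $P^\circ$ relative to the logged law is $e^{R^*/\lambda}/Z$. Hence

$$\mathbb E_{\pi_\beta}\big[e^{\hat R/\lambda}\mathbf 1_{\{h,a\}}\big]=Z\,P^\circ(h)\,e^{\sum_{j\le t}\xi_j/\lambda}\,\pi^\circ(a\mid h)\,G(h,a).$$

Normalizing over $a$ turns (1) into

$$\pi_\lambda(a\mid h)=\pi^\circ(a\mid h)\,\frac{G(h,a)}{G(h)}. \tag{A2}$$

**Lemma A.1.** *If $X$ is symmetric and $\mathbb E[e^{X^2/2\sigma^2};X\ne0]\le1$, then $X$ is $\sigma$-sub-Gaussian.*

*Proof.* Concavity gives $\log(2j-1)\ge\frac12\int_{2j-2}^{2j}\log u\,du$. Summing over $j\le k$ yields $(2k-1)!!\ge(2k/e)^k\ge x^ke^{-x/2}$ for all $x\ge0$. Taking $x=X^2/\sigma^2$ and comparing coefficients of $\theta^{2k}$ gives

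$$\cosh(\theta X)-1\le e^{X^2/2\sigma^2}\big(e^{\theta^2\sigma^2/2}-1\big).$$

Take expectations on $\{X\ne0\}$. ∎

In a ladder, the remaining noise from any history is symmetric on $\{-d,0,d\}$. Under any policy, it is nonzero with probability at most $2nq$. If $K=2$ and the trajectory is fixed, the next $i$ cues are all matched with probability at most $2^{1-i}$, so the noise is nonzero with probability at most $4q$. By Lemma A.1, Assumption 4.2 holds if

$$2nq\le e^{-d^2/2\sigma^2},\qquad\text{or}\qquad K=2\ \text{ and }\ 4q\le e^{-d^2/2\sigma^2}. \tag{A3}$$

The first condition also covers adaptive policies.

### A.1 Proof of Theorem 4.3

**Step 1 (potential).** Let $y=\log G$. Jensen's inequality and Assumption 4.2, averaged over the remaining items, give $0\le y\le\gamma$ at every $h$ and every $(h,a)$. Set $m=\min\{T,e^\gamma\}$ and define the concave function

$$\Phi(y)=m(1-e^{-y})-y.$$

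**Step 2 (choosing an item).** For $a\sim\pi_\lambda(\cdot\mid h)$, identity (A2) gives

$$\mathbb E\,e^{-y(h,a)}=e^{-y(h)},\qquad \mathbb E\,y(h,a)-y(h)=D_{\rm KL}\big(\pi_\lambda(\cdot\mid h)\,\|\,\pi^\circ(\cdot\mid h)\big).$$

This divergence therefore equals $\Phi(y(h))-\mathbb E\,\Phi(y(h,a))$.

**Step 3 (observing feedback).** Condition on $(h_{t-1},a_t)=(h,a)$. We have $G(h,a)=\mathbb E[e^{\xi_t/\lambda}G(h_t)]$ and $\mathbb E\xi_t=0$. By Jensen's inequality, $\bar y:=\mathbb E\,y(h_t)\le y(h,a)$. Concavity of $\Phi$ gives

$$\mathbb E\,\Phi(y(h_t))-\Phi(y(h,a))\le\int_{\bar y}^{y(h,a)}(1-me^{-u})\,du\le\gamma-\log m,$$

because the integrand is nonpositive below $\log m$ and at most 1 above it.

**Step 4 (upper bound).** Let $P^\lambda$ be the session law under $\pi_\lambda$. It uses the same feedback laws as $P^\circ$. The chain rule, Steps 2 and 3, and $y(h_T)=0$ give

$$D_{\rm KL}(P^\lambda\|P^\circ)\le\Phi(y(h_0))+T(\gamma-\log m)\le m+T(\gamma-\log m)=\kappa .$$

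The marginal $\mu$ of $\tau$ under $P^\lambda$ thus has $D_{\rm KL}(\mu\|\pi^\circ)\le\kappa$. Applying (A1) to $\mu$ and then to $\tilde\pi$,

$$V^{\pi_\lambda}\ge\lambda\log Z-\lambda\kappa\ge V^{\tilde\pi}-\lambda D_{\rm KL}(\tilde\pi\|\pi_\beta)-\lambda\kappa .$$

Taking $\tilde\pi$ to be the point mass at $\tau^\star$ gives the regret bound.

**Step 5 (the coverage cost is necessary).** Take two noiseless trajectories with logging probabilities $p$ and $1-p$. Let the first be better by $\lambda\log\frac{1-p}{p}$, which is at least $\lambda L/2$. Then $\pi_\lambda$ is uniform and has regret at least $\lambda L/4$.

**Step 6 (the noise cost is necessary).** Take a ladder with

$$K=2,\qquad n=\min\{T,\lfloor e^\gamma\rfloor\},\qquad d=\sigma^2/\lambda,\qquad q=e^{-\gamma}/4.$$

It satisfies (A3). Set $\Delta=\lambda(1+\gamma-\log n)$ and $R^*=(n-J)\Delta$. The logger is uniform over the available items, so $\pi_\beta(\tau^\star)=1/3$.

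At a live history of length $t<n$, divide the expected weights in (1) by $e^{(n-t)\Delta/\lambda}$. Stopping has weight 1, and the wrong label has weight at most 1. For the matching label, count only a $+d$ increment followed by no further continuation. Its weight is at least

$$\frac q3\,e^{(d-\Delta)/\lambda}=\frac n{12e}.$$

So the policy matches with probability at least $n/(n+66)$. Since $2q\le1/(2n)$, the next history is live with probability at least $r=(n-\frac12)/(n+66)$. Also $r^n\le(1+66/n)^{-n}\le1/67$, and therefore

$$\mathbb EJ\ge\frac n{n+66}\cdot\frac{1-r^n}{1-r}=\frac{n(1-r^n)}{66.5}\ge\frac n{68}.$$

In both cases of the definition of $\kappa$, we have $n\Delta\ge\lambda\kappa/2$. The regret $\Delta\,\mathbb EJ$ is thus at least $\lambda\kappa/136$. Finally, $\max\{L/4,\kappa/136\}\ge(L+\kappa)/140$. ∎

### A.2 Proof of Lemma 5.1

The optimal trajectory stops at once. Its logging probability is $1/\sum_{j=0}^nb^j\ge b^{-n}/2$.

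**Step 1 (one rung).** Fix a live history of length $t<n$. Put $w_j=w((n-j)d)$ and $S=\sum_{j=t}^{n-1}b^jw_j$. Up to a common factor, the right side of (1) is

- $b^tw_t$ for stopping;
- $K^{-1}\sum_{j=t+1}^nb^jw_j$ for the wrong label, if there is one;
- at least $qK^{-1}\sum_{j=t+1}^nb^jw_{j-1}=qbS/K$ for the matching label.

The last bound counts only the increment $+d$. After a wrong label there is no noise, so the policy ends at $J=j$ with probability proportional to $b^jw_j$, for $j>t$. Consequently

$$\Pr\big(a_{t+1}\ne z_{t+1},\ J<n\mid h_t\big)\le\frac{S}{qbS/K}=\frac K{qb}.$$

If $K=1$, this argument uses only the weight function at $h_t$, so that function may depend on the history.

**Step 2 (all rungs).** If $J<n$, then either some increment is nonzero or the policy departs from the cue at a live history. Hence $\Pr(J<n)\le2nq+nK/(qb)$. The regret is $d\,\mathbb EJ\ge nd\Pr(J=n)$. ∎

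### A.3 Proof of Theorem 4.4

Assume that $L$ exceeds a large absolute constant. Put $u=L/N-\log L$. Then $u\ge\log L$ and $F_T=\sigma N\sqrt{2u}$.

**Step 1 (part a).** Apply Lemma 5.1 with

$$K=2,\qquad n=\lfloor N\rfloor,\qquad d=\sigma\sqrt{2u},\qquad q=e^{-u}/4,\qquad b=e^{L/N}/2 .$$

Condition (A3) holds, and the coverage is at least $2^{n-1}e^{-nL/N}\ge p$. Since $qb=L/8$,

$$\frac{2n}{qb}+2nq\le\frac{16n}L+\frac n{2L}\le\frac9{\log L}.$$

Either $n=N=T$, or $n/N\ge1-2(\log L)/L$. The regret is therefore at least $(1-O(1/\log L))F_T$.

**Step 2 (part b).** If $N=T$, choose $\lambda$ so that $\gamma=u$. Then $e^\gamma\ge L\ge T$ and $L/T\le2u$. Theorem 4.3 gives

$$\operatorname{Reg}(\pi_\lambda)\le\frac{\sigma T}{\sqrt{2u}}\Big(2u+1+\log\frac LT\Big)\le F_T\Big(1+\frac{1+\log 2u}{2u}\Big).$$

If $N<T$, choose $\gamma=\log N$. Then $\kappa=N$ and the regret is at most $\sigma(L+N)/\sqrt{2\log N}$, while $F_T=\sigma L/\sqrt{2\log L}$. In both cases the bound is $(1+O(\log\log L/\log L))F_T$.

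**Step 3 (part c).** Let $N'=\min\{T,L/(4\log L)\}$ and $u'=L/N'-2\log L\ge2\log L$. Apply Lemma 5.1 with

$$K=1,\qquad n=\lfloor N'\rfloor,\qquad d=\sigma\sqrt{2u'},\qquad q=e^{-u'}/L,\qquad b=e^{L/N'}/2 .$$

Coverage holds as in Step 1. We have $2nq\le e^{-u'}\le L^{-2}$, so the first condition in (A3) holds. Also $n/(qb)=2n/L\le1/(2\log L)$. The regret is thus at least $(1-o(1))N'd$, and

$$N'd=F_{2T}/\sqrt2\ge F_T/\sqrt2,$$

since $F_T$ is nondecreasing in $T$. The cues are constant. Observing $\xi_t$ is equivalent to observing the per-step reward $d\,\mathbf 1\{t\le n,\ a_t=\text{stop}\}+\xi_t$, and these rewards sum to $\hat R$. ∎

### A.4 Proof of Theorem 4.5(a)

Write $R=R_{\max}$ and $\zeta=R/(\sigma L)$. Let $\lambda\ge\sigma$. All expectations in this proof are under $P^\circ$, where $\xi$ is $\sigma$-sub-Gaussian.

**Step 1 (stopping).** Let $\mathcal F_0,\dots,\mathcal F_{2T}$ reveal $a_1,o_1,a_2,o_2,\dots$ one at a time. Define

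$$D=e^{\xi/\lambda}-1,\quad Y_i=1+\mathbb E[D\mid\mathcal F_i],\quad X_i=\mathbb E[D^2\mid\mathcal F_i],\quad\rho_i=Y_i/Y_{i-1}.$$

By (A2), the density of $P^\lambda$ on $\mathcal F_i$ is $A_i=\prod_{j\le i,\ j\text{ odd}}\rho_j$.

Let $\nu$ be the first $i$ with $X_i>1/36$, or $2T$ if there is none, and let $E=\{X_\nu>1/36\}$. Since $|Y_i-1|\le\sqrt{X_i}$, we have $Y_i\in[5/6,7/6]$ for $i<\nu$.

**Step 2 (accumulated variance).** Put $v_i=\mathbf 1\{i\le\nu\}\,\mathbb E[(\rho_i-1)^2\mid\mathcal F_{i-1}]$ and $S=\sum_iv_i$. Each $v_i$ is $\mathcal F_{i-1}$-measurable. Orthogonality of the increments of $Y$ gives

$$\mathbb E\Big[\sum_{j\ge i}v_j\,\Big|\,\mathcal F_{i-1}\Big]\le\tfrac{36}{25}X_{i-1}\mathbf 1\{i\le\nu\}\le\tfrac1{25}.$$

Now use $S^k\le k!\sum_{i_1\le\dots\le i_k}v_{i_1}\cdots v_{i_k}$ and sum out the last index repeatedly. This gives $\mathbb ES^k\le k!\,25^{-k}$, so $\mathbb Ee^{11S}\le25/14$.

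**Step 3 (the stopped density).** Let $B=\prod_{j\le\nu,\ j\text{ odd}}\min\{\rho_j,2\}$. For $\rho\ge0$,

$$\min\{\rho,2\}^4\le1+4(\rho-1)+11(\rho-1)^2 .$$

Each $\rho_j$ has conditional mean 1, so successive conditioning gives $\mathbb E[B^4e^{-11S}]\le1$. By Cauchy–Schwarz and Step 2, $\mathbb EB^2\le2$.

Outside $E$, every $\rho_j$ is at most $7/5$, so $A_{2T}=B$. On $E$, only the factor at $\nu$ can be truncated, so

$$A_\nu\le B\max\{1,Y_\nu\}\le7B\sqrt{X_\nu}.$$

With $g=R^*(\tau^\star)-R^*(\tau)\in[0,R]$, it follows that

$$\operatorname{Reg}(\pi_\lambda)\le\mathbb E[Bg]+R\,\mathbb E[A_\nu;E]\le\sqrt{2\,\mathbb Eg^2}+7R\sqrt{2\,\mathbb E[X_\nu;E]} .$$

**Step 4 (the two terms).** Coverage gives $\pi^\circ(g>\lambda(L+x))\le e^{-x}$ for $x\ge0$. Hence $\sqrt{\mathbb Eg^2}\le\lambda(L+\sqrt2)\le3\lambda L$.

For the second term,

$$\mathbb E[X_\nu;E]=\mathbb E[D^2;E]\le\mathbb E\big[D^2;D^2>\tfrac1{72}\big]+\tfrac1{72}P^\circ(E).$$

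The last summand is at most half the left side. The event $D^2>1/72$ implies $|\xi|>\lambda/10$, which has probability at most $2e^{-\lambda^2/(200\sigma^2)}$. Also $\mathbb ED^4\le1+\mathbb Ee^{4\xi/\lambda}\le1+e^8$. Cauchy–Schwarz now gives $\mathbb E[X_\nu;E]=O(e^{-\lambda^2/(400\sigma^2)})$, and therefore

$$\operatorname{Reg}(\pi_\lambda)=O\big(\lambda L+Re^{-\lambda^2/(800\sigma^2)}\big).$$

Take $\lambda=\sigma\sqrt{800\log(e+\zeta)}$. The second term becomes $R/(e+\zeta)\le\sigma L$. Regret is also at most $R$, which completes the proof. ∎

### A.5 Proof of Theorem 4.5(b)

Keep $R$ and $\zeta$ as above. Put $r=\Psi/200$, $m=\lfloor L\rfloor$, $\delta=r/m$ and $U=R/\delta\ge200m$.

**Step 1 (the weight must grow).** Suppose some $x,y\in[0,R]$ satisfy $y-x\ge r$ and $w(y)\le e^Lw(x)$. Take two noiseless trajectories with rewards $y,x$ and logging probabilities $p,1-p$. The policy picks the worse one with probability at least $(1-p)/(2-p)\ge1/3$, so its regret is at least $r/3$.

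We may therefore assume that no such pair exists. Minimize $\log w(R/2+i\delta)-i$ over integers $0\le i\le U/2$. For $i\ge m$, replacing $i$ by $i-m$ strictly lowers this quantity. So a minimizer $i_0$ is less than $m$. The point $x=R/2+i_0\delta$ satisfies

$$w(0)\le w(x),\qquad w(x+j\delta)\ge e^jw(x)\quad\text{for integers }0\le j\le U/4. \tag{A4}$$

**Step 2 (the instance).** Set

$$u=\delta^2/\sigma^2,\qquad\ell=\lceil19u\rceil,\qquad n=\lceil U^2\rceil,\qquad j_k=\lceil4\log(k+1)\rceil .$$

For $1\le k\le n$, we have $j_k\le5\sqrt k$. Since $U\ge200$, we also have $j_k\le1+4\log(U^2+2)\le U/4$.

The horizon is $n\ell+2$, and the logger makes each of the following binary choices uniformly.

1. The first item is *exit* or *enter*. Exit has reward exactly $x$, and its remaining items are forced. After entry, the feedback shows a flag that is on with probability $2^{-\ell}$.
2. Entry is followed by $n$ blocks of $\ell$ label choices, each preceded by an independent fair cue. A history is live if the flag is on, all labels have matched, and all increments have been zero. A match at a live history in block $k$ gives the increments $\pm j_k\delta$ with probability $\frac12(k+1)^{-2}$ each.
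3. The last item is *good*, with $R^*=x$, or *bad*, with $R^*=0$. At a live history, the bad item gives the increments $\pm x$ with probability $1/2$ each.

All other increments are zero. Exit is optimal and has logging probability $1/2$.

**Step 3 (the noise condition).** Fix a trajectory. Its total noise is symmetric, with at most one nonzero increment. That increment occurs in block $k$ with probability at most

$$2^{-\ell}\,2^{-(k-1)\ell}\sum_{i=1}^{\ell}2^{-i}(k+1)^{-2}\le2^{-k\ell}(k+1)^{-2},$$

and at the last step with probability at most $2^{-n\ell}$. Moreover,

$$e^{j_k^2u/2}\le e^{12.5ku}\le2^{k\ell},\qquad e^{x^2/2\sigma^2}\le e^{nu/2}\le2^{n\ell/2}.$$

Thus $\mathbb E[e^{\xi^2/2\sigma^2};\xi\ne0]\le\sum_{k\ge1}(k+1)^{-2}+2^{-n/2}<1$. Lemma A.1 gives Assumption 4.1.

**Step 4 (the policy).** Exit has expected weight $w(x)$. Entry has expected weight at least $w(x)/4$, from sessions with the flag off and the good last item. So the policy enters with probability at least $1/5$.

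At a live history in block $k$, the wrong label has expected weight $(w(x)+w(0))/2\le w(x)$. By (A4), the matching label has expected weight at least

$$\frac{w(x+j_k\delta)}{4(k+1)^2}\ge\frac{(k+1)^2}4\,w(x).$$

Given that the flag is on, the history therefore stays live through all blocks with probability at least

$$\prod_{k\ge1}\Big(\frac{1-(k+1)^{-2}}{1+4(k+1)^{-2}}\Big)^{\ell}\ge\Big(\tfrac12e^{-4(\pi^2/6-1)}\Big)^\ell\ge30^{-\ell}.$$

At the final live history, the good item has weight $w(x)$ and the bad item has expected weight at least $w(x)/2$. The policy picks the bad item with probability at least $1/3$.

**Step 5 (combining).** Since $x\ge R/2$ and $\ell\le19u+1$,

$$\operatorname{Reg}(\pi_w)\ge\frac R{30}\,60^{-\ell}\ge\frac R{1800}\,e^{-78u}.$$

From $m\ge L/2$ we get $\delta\le\Psi/(100L)$, and so $u\le10^{-4}\log(e+\zeta)$. The regret is therefore at least $R(e+\zeta)^{-1/100}/1800$. Finally,

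$$\Psi/R=\min\big\{1,\sqrt{\log(e+\zeta)}/\zeta\big\}$$

is at most an absolute constant times $(e+\zeta)^{-1/100}$. Hence $\operatorname{Reg}(\pi_w)\ge c\Psi$. ∎
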